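# Node Classification with Many Labels on Graphs of Small Independence Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** In min-cut node classification, a partial labeling of a graph is extended so that as few edges as possible join different labels. Geri and Ozery suggest that this takes polynomial time for any fixed number $k$ of labels, but for $k\ge3$ the problem is NP-hard. We determine how much of their claim holds on unweighted graphs whose $n$ unlabeled vertices contain no independent set larger than $\alpha$. We construct instances with many optimal labelings, and for $k\ge 3$ we reduce $q$-Clique to the problem, with $q\ge\alpha k/12$. We then give a randomized algorithm that finds all optimal labelings using $n^{O(\alpha k)}$ polynomial-time trials. Thus the largest possible number of optimal labelings is $n^{\Theta(\alpha k)}$ for $n\ge(\alpha k)^2$. For $k\ge3$, the exponent of the running time is optimal up to a constant factor, provided that $q$-Clique on $N$ vertices requires randomized time $N^{\Omega(q)}$.

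## 1 Introduction

In a node classification problem, the samples are the vertices of a graph, and an edge is evidence that two samples share a label. Some labels are given. A natural way to choose the others is to contradict as little of the evidence as possible, that is, to minimize the total weight of the edges whose endpoints disagree. We call the result a *minimum labeling*.

For two labels, Blum and Chawla [3] find a minimum labeling by adding one terminal per label and computing a minimum cut. Geri and Ozery [7, Section 2.2] suggest handling $k$ labels in the same way with a minimum $k$-cut, which takes polynomial time for fixed $k$ [8]. However, a minimum $k$-cut need not separate the terminals. The problem that arises is Multiway Cut, which is NP-hard already for three terminals and unit weights [6].

The online part of [7], following Brautbar [5], measures a graph by the size $\alpha$ of its largest independent set. This parameter is small when the samples fall into a few tight groups, however the groups are connected to each other. We show that bounding it restores the offline claim, with a randomized algorithm, and that the right exponent is $\alpha k$. For unweighted graphs whose $n$ unlabeled vertices have independence number at most $\alpha$, we prove the following.

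- There can be at least $n^{\alpha k/6}$ minimum labelings, when $n\ge(\alpha k)^2$.
- For $k\ge 3$, finding even one is as hard as finding a clique of size $q\ge\alpha k/12$, up to a constant factor in the exponent. The reduction is unconditional. It gives a lower bound on the running time only under an assumption about Clique.
- There are at most $n^{O(\alpha k)}$ minimum labelings, and a randomized algorithm finds them all with $n^{O(\alpha k)}$ polynomial-time trials.

To our knowledge, no exact polynomial-time algorithm was known even for $k=3$ and $\alpha=2$.

Section 2 defines the problem and reviews earlier algorithms. Section 3 gives the example and the reduction. Section 4 presents the matching algorithm and a consequence for online prediction. Section 5 concludes.

## 2 The Minimum Labeling Problem

### 2.1 Definition

An instance consists of an undirected graph $(V,E,w)$ with nonnegative rational weights, a set $K$ of $k\ge2$ labels, and a labeled set $L\subseteq V$. Let $U=V\setminus L$ and $n=|U|\ge2$. We put $w_{uv}=0$ for non-edges and for $u=v$, and write $w(Y)$ for the total weight of the edges inside a set $Y$. We use $[\cdot]$ for indicators and $t_+$ for $\max(t,0)$.

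For $v\in U$, the *reward* $h_v(j)$ is the total weight of the edges from $v$ to vertices of $L$ with label $j$. The *agreement* of a labeling $f:U\to K$ is
$$\mathrm{Agr}(f)=\sum_{v\in U}h_v(f(v))+\sum_{\{u,v\}\subseteq U}w_{uv}\,[f(u)=f(v)].$$
The agreement and the weight of the cut add up to a constant. So the minimum labelings are exactly the labelings of maximum agreement.

Our upper bound holds under the following weighted version of bounded independence number.

**Definition 1.** For $\alpha\ge1$, an instance is *$\alpha$-cohesive* if $w_{uv}\le1$ for all $u,v\in U$, and
$$2w(Y)\ge |Y|^2/\alpha-|Y|\qquad\text{for all }Y\subseteq U.$$

By Turán's theorem, an unweighted instance is $\alpha$-cohesive if and only if $U$ contains no independent set larger than $\alpha$. Another example is a complete graph on $U$ with arbitrary weights in $[1/\alpha,1]$. The edges that touch $L$ are unrestricted.

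### 2.2 Earlier Algorithms

The problem is also known as uniform metric labeling, as energy minimization in the Potts model, and as Maximum Happy Edges. The cut weight can be approximated within a factor of 2 [4, 12]. Misra and Reddy [15] show that the problem is NP-hard on split graphs, and solve it exactly on graphs that become a clique after deleting few vertices.

For graphs of linear minimum degree, Multiway Cut with a fixed number of terminals has approximation schemes [1, 11]. High degree does not make our problem easier to solve exactly. Indeed, adding many labeled vertices adjacent to everything, equally many of each label, only shifts the objective by a constant.

Bounded independence number has been studied for other cut problems. Papadopoulos and Tzimas [16] treat Multiway Cut with vertex deletions. Bentert et al. [2] treat a two-sided cut problem with connectivity requirements, which they reduce to minimum cut.

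If $U$ consists of $\alpha$ unweighted cliques with no edges between them, one can guess how often each label occurs in each clique and solve an assignment problem. This argument fails once arbitrary edges run between two cliques.

## 3 Lower Bounds

All instances in this section are unweighted, and $U$ is covered by at most $\alpha$ cliques, where $\alpha$ is an integer. We first show that we may prescribe the rewards and forbid labels.

**Lemma 1.** *Suppose we are given a graph on $U$, a nonempty list of allowed labels for each vertex, and an integer reward of absolute value at most $H$ for each allowed label. We can attach a clique $L$ of $k(2H+n)$ labeled vertices so that the minimum labelings are exactly the allowed labelings of maximum agreement under the given rewards.*

*Proof.* Take $2H+n$ vertices of each label. If $j$ is allowed at $v$ with reward $h$, join $v$ to $h+H+n$ vertices of label $j$. Otherwise join it to none. A vertex that switches from a forbidden label to an allowed one gains at least $n$ and loses at most $n-1$. Hence minimum labelings use only allowed labels. On such labelings, the shift by $H+n$ adds a constant to the agreement. $\square$

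Since $L$ is a clique, the whole graph has independence number at most $\alpha+1$.

### 3.1 An Instance with Many Minimum Labelings

Our basic gadget stores an integer in a clique.

**Definition 2.** Let $a\ne b$ be labels, let $B,D$ be positive integers, and let $g:\{0,\dots,D\}\to\mathbb Z$ satisfy $|g(s)-g(s-1)|<B$ for all $s$. A *counter* with *bias* $g$ is a clique made of $D$ blocks of $B$ vertices, all having the same neighbors in the rest of $U$. Only $a$ and $b$ are allowed. In block $s$, the reward is $0$ for $b$, and for $a$ it is
$$\theta_s=B(D-2s+1)+g(s)-g(s-1).$$
The counter is in *state* $x\in\{0,\dots,D\}$ if its first $x$ blocks are labeled $a$ and the others are labeled $b$.

Below, "const" denotes a quantity that does not depend on the states.

**Lemma 2.** *In a minimum labeling, every counter is in one of its states. In state $x$, its rewards and internal edges contribute $\mathrm{const}+Bg(x)$ to the agreement.*

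*Proof.* The condition on $g$ gives $\theta_1>\dots>\theta_D$. Suppose that $u$ in block $s$ has label $b$, and $v$ in block $t\ge s$ has label $a$. Let $n_a$ and $n_b$ count their common neighbors in $U$ with these labels. Switching $u$ alone gains $\theta_s+n_a+1-n_b$, and switching $v$ alone gains $-\theta_t+n_b+1-n_a$. These gains have a positive sum, so the labeling is not minimum. This proves the first claim.

In state $x$, the rewards sum to $B\sum_{s\le x}\theta_s=B^2x(D-x)+B(g(x)-g(0))$. The internal edges contribute $\binom{BD}{2}-B^2x(D-x)$. $\square$

**Theorem 1.** *Let $c=\alpha\lfloor k/2\rfloor$. For every $n\ge c$ there is an unweighted $\alpha$-cohesive instance with $n$ unlabeled vertices and at least $(n/c)^c$ minimum labelings. If $n\ge(\alpha k)^2$, this is at least $n^{\alpha k/6}$.*

*Proof.* Let $U$ consist of $\alpha$ cliques with no edges between them. Divide each clique into $\lfloor k/2\rfloor$ counters with disjoint pairs of labels. Each counter has $B=1$, bias $0$, and at least $\lfloor n/c\rfloor$ blocks. No edge between different counters can agree. By Lemma 2, every choice of states gives a minimum labeling, and each counter has more than $n/c$ states. Finally, $c\ge\alpha k/3$, and $n\ge(\alpha k)^2$ implies $n/c\ge\sqrt n$. $\square$

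### 3.2 The Reduction from Clique

We now add small interactions that break the ties between states. Encoding an integer by threshold indicators, and a function of two integers by its mixed second differences, is familiar from graph-cut constructions [9]. We use a third label to obtain differences of both signs.

**Theorem 2.** *Let $\alpha\ge1$ and $k\ge3$, and let*
$$q=\lfloor (k-1)/2\rfloor\cdot\max\{1,\lfloor\alpha/2\rfloor\}\ \ge\ \alpha k/12 .$$
*Given a graph $\Gamma$ on $N\ge2$ vertices, we can build an unweighted $\alpha$-cohesive instance with $k$ labels and $|V|=O(k(qN)^5)$, using $O(|V|^2)$ operations. If $\Gamma$ has a clique of size $q$, then one can be read off from any minimum labeling.*

*Proof.* Identify the vertices of $\Gamma$ with $0,\dots,D$, where $D=N-1$, and let $F$ be its adjacency matrix. Put $\ell=\lfloor(k-1)/2\rfloor$, and name $2\ell+1$ of the labels $0,a_1,b_1,\dots,a_\ell,b_\ell$. Every clique will contain $\ell$ counters with $D$ blocks, one for each pair $(a_i,b_i)$.

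**Case 1: $\alpha\ge2$.** Take $\lfloor\alpha/2\rfloor$ left cliques and $\lfloor\alpha/2\rfloor$ right cliques. Denote the states of the left counters by $x_1,\dots,x_q$ and those of the right counters by $y_1,\dots,y_q$. Let $F_{ii}(x,y)=[x=y]$, and let $F_{ij}=F$ for $i\ne j$. Then $\sum_{i,j}F_{ij}(x_i,y_j)$ equals $q^2$ exactly when $x_i=y_i$ for all $i$ and these vertices form a $q$-clique. We will make every minimum labeling maximize this sum.

All counters have $B=32qD$ and bias $g(x)=2x(D-x)$. For each counter, with labels $a,b$, and each $s\in\{1,\dots,D\}$, add four *readers* of index $s$ to its clique:

- Two *upper* readers, allowed the label $a$ with reward $0$, and the label $0$ with reward $(B+2)(s-\frac12)$.
- Two *lower* readers, allowed the label $b$ with reward $0$, and the label $0$ with reward $(B+2)(D-s+\frac12)$.

There are $8qD$ readers in total. Call a labeling *regular* if every counter is in some state $x$, its upper readers have label $a$ exactly when $s\le x$, and its lower readers have label $b$ exactly when $s>x$. Each choice of states determines one regular labeling.

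We first compute the agreement of a regular labeling inside the cliques. Each counter has exactly $2D$ readers labeled $0$, so the agreeing edges of label $0$ contribute a constant. For a counter in state $x$, its clique has $(B+2)x$ vertices labeled $a$ and $(B+2)(D-x)$ labeled $b$. The agreeing edges of these two labels that touch a reader therefore contribute
$$\mathrm{const}-\big((B+2)^2-B^2\big)\,x(D-x).$$
The rewards of its readers sum to
$$(B+2)\big(2D^2-x^2-(D-x)^2\big)=\mathrm{const}+2(B+2)\,x(D-x).$$
Together these give $\mathrm{const}-2Bx(D-x)$, which cancels the term $Bg(x)$ of Lemma 2. So far, all regular labelings have the same agreement.

Next we join left readers to right readers. Fix $i,j\in\{1,\dots,q\}$ and $s,t\in\{1,\dots,D\}$. Write $X=[x_i\ge s]$ and $Y=[y_j\ge t]$, and let
$$\kappa=F_{ij}(s,t)-F_{ij}(s-1,t)-F_{ij}(s,t-1)+F_{ij}(s-1,t-1)\in\{-2,\dots,2\}.$$
Consider an edge from an upper reader of index $s$ of left counter $i$ to a reader of index $t$ of right counter $j$. In a regular labeling:

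- If the second reader is upper, the edge contributes $\gamma XY+1-X-Y$. Here $\gamma=2$ if the two counters use the same pair of labels, and $\gamma=1$ otherwise.
- If the second reader is lower, the edge contributes $(1-X)Y=-XY+Y$.

If $\kappa>0$, add $2\kappa/\gamma$ edges of the first kind. If $\kappa<0$, add $2|\kappa|$ edges of the second kind. Four pairs of each kind are available, which is enough. The new edges contribute $2\kappa XY$ plus an affine function of $X,Y$ with integer coefficients of absolute value at most $4$. By telescoping,
$$\sum_{s,t}\kappa XY=F_{ij}(x_i,y_j)-F_{ij}(x_i,0)-F_{ij}(0,y_j)+F_{ij}(0,0).$$
Hence all the new edges together contribute $\mathrm{const}+2\sum_{i,j}F_{ij}(x_i,y_j)$, plus one term $\lambda\cdot[\text{state}\ge s]$ for each counter and each $s$. Each such $\lambda$ is an integer with $|\lambda|\le4qD+2q\le6qD$. We cancel this term by giving one of the corresponding upper readers reward $-\lambda$ for $a$. The agreement of a regular labeling is now
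$$\mathrm{const}+2\sum_{i,j}F_{ij}(x_i,y_j).$$

It remains to show that every minimum labeling is regular. By Lemma 2, each counter is in some state $x$. Switching one of its upper readers from $0$ to $a$ changes the agreement by $B(x-s+\frac12)$ plus an error. The error consists of the term $-2(s-\frac12)$, possibly a reward $-\lambda$, and the edges to other readers. Its absolute value is less than $2D+6qD+8qD\le B/2$. So the reader has label $a$ exactly when $s\le x$. For a lower reader, switching from $0$ to $b$ has main term $B(s-x-\frac12)$, and the same argument applies.

**Case 2: $\alpha=1$.** Now $U$ is a single clique with $q=\ell$ counters, whose states are $x_1,\dots,x_q$. We will make every minimum labeling maximize $\sum_{i<j}F(x_i,x_j)$. This sum equals $\binom q2$ exactly when the states form a $q$-clique.

Let $J=\{-2D,\dots,2D+1\}$, and let $P$ be the set of integer points $(s,t)$ with $s+t\in J$ and $s-t\in J$. Then $P$ contains $\{0,\dots,D\}^2$, and we extend $F$ by zero to the rest of $P$. On $P$, each of $s+t$ and $s-t$ takes every value in $J$ exactly $2D+1$ times.

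For each $i<j$ and each $(s,t)\in P$, add a *tester* to the clique. Its allowed labels are $a_i,b_i,a_j,b_j,0$, with respective rewards
$$-Bs,\quad -B(D-s),\quad -Bt,\quad -B(D-t),\quad BF(s,t).$$
Let $\rho$ be the number of testers, and take the block size to be $B=\rho^2+4qD^2$.

Fix the states, and ignore for now the edges between testers. With its best label, a tester contributes
$$B\max\{|x_i-s|,\ |x_j-t|,\ F(s,t)\}.$$
The third entry matters only at $(s,t)=(x_i,x_j)$. We have $\max(|u|,|v|)=\frac12(|u+v|+|u-v|)$, and $\sum_{\sigma\in J}|z-\sigma|=\mathrm{const}+z^2-z$ for $z\in J$. So the testers of the pair $i<j$ contribute
$$\mathrm{const}+BF(x_i,x_j)+B(2D+1)(x_i^2-x_i+x_j^2).$$
We cancel the last terms by giving counter $i$ the bias
$$g_i(x)=-(2D+1)\big((q-1)x^2-(q-i)x\big).$$
Its increments are smaller than $4qD^2\le B$ in absolute value, as Definition 2 requires.

The edges between testers contribute between $0$ and $\binom\rho2<B$. The best agreement for given states is thus $\mathrm{const}+B\sum_{i<j}F(x_i,x_j)$ plus a number in $[0,B)$. By Lemma 2, a minimum labeling has states, and they must maximize the sum.

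In both cases $n$ and all rewards are $O((qN)^5)$, and Lemma 1 completes the construction. $\square$

**Corollary 1.** *Fix $\alpha\ge 1$ and $k\ge3$, and let $q$ be as in Theorem 2. If a minimum labeling of unweighted $\alpha$-cohesive instances can be found in time $O(|V|^{c})$ with $c\ge2$, then $q$-Clique can be solved in time $O(N^{5c})$. This holds for deterministic and for randomized algorithms. So if $q$-Clique requires time $N^{\Omega(q)}$, then $c=\Omega(\alpha k)$.*

The reduction also shows that the problem is W[1]-hard in $\alpha$ when $k=3$, and in $k$ when the unlabeled vertices form a single clique.

## 4 A Matching Algorithm

### 4.1 Margins

Throughout this section, fix an $\alpha$-cohesive instance and a minimum labeling $f$. We first show that few vertices are close to preferring another label.

**Definition 3.** The *vote* for label $j$ at $v\in U$ is $T_v(j)=h_v(j)+\sum_{u\in U}w_{uv}[f(u)=j]$. The *margin* against $j$ is $m_v(j)=T_v(f(v))-T_v(j)$.

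Switching $v$ alone to $j$ lowers the agreement by $m_v(j)$, so margins are nonnegative. The next lemma concerns larger moves. Those with a common target label are the expansion moves of [4].

**Lemma 3.** *Let $Y\subseteq U$, and choose a label $f'(v)\ne f(v)$ for each $v\in Y$. If $f$ or $f'$ is constant on $Y$, then $w(Y)\le\sum_{v\in Y}m_v(f'(v))$.*

*Proof.* Relabeling all of $Y$ by $f'$ changes the agreement by
$$-\sum_{v\in Y}m_v(f'(v))+\sum_{\{u,v\}\subseteq Y}w_{uv}\sigma_{uv},$$
where
$$\sigma_{uv}=[f'(u)=f'(v)]+[f(u)=f(v)]-[f'(u)=f(v)]-[f(u)=f'(v)].$$
If $f$ or $f'$ is constant on $Y$, the last two terms vanish and $\sigma_{uv}\ge1$. The change cannot be positive, and the lemma follows. $\square$

**Lemma 4.** *For every $\theta>0$,*
$$\sum_{v\in U}\sum_{j\ne f(v)}e^{-\theta m_v(j)}\le\alpha k\,(1+2/\theta).$$

*Proof.* Fix $j$, and let $Y_t=\{v: f(v)\ne j,\ m_v(j)\le t\}$. By Definition 1 and Lemma 3,
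$$|Y_t|^2/\alpha-|Y_t|\le2w(Y_t)\le2t|Y_t|,$$
so $|Y_t|\le\alpha(2t+1)$. The terms for label $j$ sum to $\int_0^\infty\theta e^{-\theta t}|Y_t|\,dt\le\alpha(1+2/\theta)$. $\square$

Our algorithm keeps a probability distribution $\pi_v$ on $K$ for each $v\in U$. We measure the distance of $\pi=(\pi_v)$ from $f$ in two ways:
$$\Lambda(\pi)=\sum_v\ln\frac1{\pi_v(f(v))},\qquad \mu(\pi)=\sum_v\sum_j\pi_v(j)\,m_v(j).$$
Let $e_j\in\mathbb R^K$ be the $j$-th unit vector. The next lemma bounds how strongly the errors in $\pi$ push a vertex toward a wrong label.

**Lemma 5.** *Let $d_u=\pi_u-e_{f(u)}$. There are numbers $\varepsilon_v\ge0$ with $\sum_v\varepsilon_v\le2\mu(\pi)$ such that, for all $v\in U$ and $j\ne f(v)$,*
$$\sum_{u\in U}w_{uv}\big(d_u(j)-d_u(f(v))\big)_+\le2m_v(j)+\varepsilon_v .$$

*Proof.* Let $W\subseteq U$, and let $\lambda_v\ge0$ satisfy $w(Y)\le\sum_{v\in Y}\lambda_v$ for all $Y\subseteq W$. We claim that every $t\in[0,1]^W$ satisfies
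$$\sum_{v\in W}\Big(\sum_{u\in W}w_{uv}t_u-\lambda_v\Big)_+\le\sum_{u\in W}t_u\lambda_u.\tag{1}$$
Indeed, for $X,Y\subseteq W$,
$$\sum_{v\in Y}\sum_{u\in X}w_{uv}\le w(X\cup Y)+w(X\cap Y)\le\sum_{u\in X}\lambda_u+\sum_{v\in Y}\lambda_v .$$
Let $Y$ be the set of vertices whose term on the left of (1) is positive. Let $X$ contain each $u$ with probability $t_u$. Taking expectations gives (1).

Now define, for $j\ne f(v)$,
$$P_{v,j}=\sum_{u:\,f(u)\ne j}w_{uv}\,\pi_u(j),\qquad Q_v=\sum_{u:\,f(u)=f(v)}w_{uv}\big(1-\pi_u(f(u))\big).$$
Since $(d_u(j)-d_u(f(v)))_+\le d_u(j)_++(-d_u(f(v)))_+$, the sum in the lemma is at most $P_{v,j}+Q_v$. Let $m_v^*=\min_{j\ne f(v)}m_v(j)$, and put
$$\varepsilon_v=\sum_{j\ne f(v)}\big(P_{v,j}-m_v(j)\big)_++\big(Q_v-m_v^*\big)_+ .$$
Then $P_{v,j}+Q_v\le2m_v(j)+\varepsilon_v$.

To bound $\sum_v\varepsilon_v$, we apply (1) twice. For each label $j$, take $W=\{v:f(v)\ne j\}$, $\lambda_v=m_v(j)$ and $t_u=\pi_u(j)$. The hypothesis holds by Lemma 3 with $f'$ constant. Summing over $j$ shows that the first parts of the $\varepsilon_v$ total at most $\mu(\pi)$.

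For each label $i$, take $W=\{v:f(v)=i\}$, $\lambda_v=m_v^*$ and $t_u=1-\pi_u(i)$. The hypothesis holds by Lemma 3 with $f$ constant. So the second parts total at most $\sum_u(1-\pi_u(f(u)))m_u^*\le\mu(\pi)$. $\square$

### 4.2 Annealed Majority

The algorithm guesses the labels of a random sample and uses them to estimate the votes. This idea, and the distinction between clear and nearly tied vertices, come from approximation schemes for dense instances [1, 11]. The voting step is the usual mean-field update (see, e.g., [13]), with a decreasing temperature as in simulated annealing. To reach an exact solution, we double the sampling rate in every round, and use the sample only to correct the previous estimate.

Given vectors $z_u\in\mathbb R^K$ for $u\in U$ and a number $\beta>0$, let $\mathrm{Vote}(z,\beta)$ be the family of distributions
$$\pi_v(j)\ \propto\ \exp\Big(\beta\Big(h_v(j)+\sum_{u\in U}w_{uv}z_u(j)\Big)\Big).$$
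Let $R=\lceil\log_2n\rceil$, and for $r=0,\dots,R$ let $p_r=2^{r-R}$ and $\beta_r=p_r/128$.

**The Annealed Majority Algorithm**

*Input:* a partially labeled weighted graph.

1. Set $\pi^0=\mathrm{Vote}(0,\beta_0)$.
2. For $r=1,\dots,R$:
   - Put each $u\in U$ in the sample $I_r$ independently with probability $p_r$.
   - For each $u\in I_r$, independently draw a guess $j_u$ from $\pi_u^{r-1}$, and set $z_u=\pi_u^{r-1}+\frac{63}{64p_r}\big(e_{j_u}-\pi_u^{r-1}\big)$.
   - For each $u\notin I_r$, set $z_u=\pi_u^{r-1}$.
   - Set $\pi^r=\mathrm{Vote}(z,\beta_r)$.
3. For each $v\in U$, output a label drawn independently from $\pi_v^R$.

The factor $63/64$ deliberately leaves part of the old error in place. An error that favors the correct label then outweighs its own sampling noise, so the one-sided bound of Lemma 5 suffices.

For the analysis, define the *guided run* to be the same process with every guess $j_u$ replaced by $f(u)$. Its distributions $\pi^r$ depend only on $I_1,\dots,I_r$.

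**Lemma 6.** *In the guided run, for $r=0,\dots,R$,*
$$\mathbb E\Big[\Lambda(\pi^r)+\frac{\beta_r}{2}\mu(\pi^r)\Big]\le\frac{18\alpha k}{\beta_r}.$$

*Proof.* Consider any $\pi'=\mathrm{Vote}(z,\beta)$. Put $\delta_u=z_u-e_{f(u)}$ and
$$Z_{v,j}=\sum_uw_{uv}\big(\delta_u(j)-\delta_u(f(v))\big).$$
Then $\pi'_v(j)=\pi'_v(f(v))\,e^{\beta(Z_{v,j}-m_v(j))}$, and so
$$\sum_je^{\beta(Z_{v,j}-m_v(j)/2)}=\frac1{\pi'_v(f(v))}\sum_j\pi'_v(j)\,e^{\beta m_v(j)/2}.$$
Take logarithms, apply Jensen's inequality on the right, and sum over $v$. This gives
$$\Lambda(\pi')+\frac\beta2\mu(\pi')\le\sum_v\ln\Big(1+\sum_{j\ne f(v)}e^{\beta(Z_{v,j}-m_v(j)/2)}\Big).\tag{2}$$

For $r=0$ we have $Z_{v,j}\le n$ and $\beta_0n\le1/128$. By $\ln(1+t)\le t$ and Lemma 4, the right side of (2) is at most $e^{1/128}\alpha k(1+4/\beta_0)\le18\alpha k/\beta_0$.

Now let $r\ge1$, and condition on $\pi=\pi^{r-1}$. Write $p=p_r$, $\beta=\beta_r$ and $\eta=1/64$, so that $2\beta=\eta p$. With $d_u$ as in Lemma 5, we have $\delta_u=\xi_ud_u$, where the variables
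$$\xi_u=1-\frac{1-\eta}{p}\,[u\in I_r]$$
are independent. Recall that $e^t\le1+t+t^2$ for $|t|\le1$. For $|\tau|\le\eta p$ this gives
$$\mathbb E\,e^{\tau\xi_u}=e^\tau\Big(1+p\big(e^{-(1-\eta)\tau/p}-1\big)\Big)\le e^{\eta\tau+\tau^2/p}\le e^{\eta\tau+\eta|\tau|}=e^{\tau_+/32}.$$
We apply this with $\tau=\beta w_{uv}(d_u(j)-d_u(f(v)))$, whose absolute value is at most $2\beta=\eta p$. By independence and Lemma 5, for $j\ne f(v)$,
$$\mathbb E\,e^{\beta(Z_{v,j}-m_v(j)/2)}\le e^{\beta(2m_v(j)+\varepsilon_v)/32-\beta m_v(j)/2}\le e^{\beta\varepsilon_v/32}\,e^{-\beta m_v(j)/4}.$$
By concavity of the logarithm, the expected term of $v$ in (2) is at most
$$\ln\Big(1+e^{\beta\varepsilon_v/32}\sum_{j\ne f(v)}e^{-\beta m_v(j)/4}\Big)\le\frac{\beta\varepsilon_v}{32}+\sum_{j\ne f(v)}e^{-\beta m_v(j)/4}.$$
We sum over $v$, using Lemmas 4 and 5 and $\beta\le1$:
$$\mathbb E\Big[\Lambda(\pi^r)+\frac\beta2\mu(\pi^r)\ \Big|\ \pi^{r-1}\Big]\le\frac{\beta}{16}\,\mu(\pi^{r-1})+\frac{9\alpha k}{\beta}.$$
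Since $\Lambda\ge0$, the induction hypothesis gives $\mathbb E\,\mu(\pi^{r-1})\le36\alpha k/\beta_{r-1}^2=144\alpha k/\beta^2$. Taking expectations completes the induction. $\square$

**Theorem 3.** *On an $\alpha$-cohesive instance, Annealed Majority outputs each minimum labeling with probability at least $(4n)^{-7000\alpha k}$.*

*Proof.* Fix the samples $I_1,\dots,I_R$, and let $\pi^r$ be the distributions of the guided run. The real run coincides with the guided run as long as its guesses agree with $f$. Given the samples, the probability that all guesses and all output labels agree with $f$ is therefore
$$\prod_{r=1}^R\prod_{u\in I_r}\pi_u^{r-1}(f(u))\cdot\prod_{v\in U}\pi_v^R(f(v)).$$
In the guided run, $I_r$ is independent of $\pi^{r-1}$. By Jensen's inequality, the expectation of this product is at least
$$\exp\Big(-\sum_{r=1}^Rp_r\,\mathbb E\Lambda(\pi^{r-1})-\mathbb E\Lambda(\pi^R)\Big).$$
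We have $p_r/\beta_{r-1}=256$ and $1/\beta_R=128$. By Lemma 6 and $\mu\ge0$, each of the $R+1$ terms is at most $4608\alpha k$. Finally, $R+1\le\log_2(4n)$ and $4608/\ln2<7000$. $\square$

As with the contraction algorithm for minimum cuts [10], a lower bound on the probability of each solution also bounds the number of solutions.

**Corollary 2.** *An $\alpha$-cohesive instance has at most $M=(4n)^{7000\alpha k}$ minimum labelings. Given $\alpha$, all of them can be found with probability at least $0.99$, in time $n^{O(\alpha k)}$ times a fixed polynomial in the input size.*

*Proof.* The output probabilities sum to at most one, which gives the count.

We may assume $\alpha\le n$, since the inequality in Definition 1 always holds for $\alpha=n$. One run has $O(\log n)$ rounds, and each round multiplies numerical errors by $O(n)$. So polynomially many bits of precision keep every output probability within $1/(2M)$ of its exact value, and a run takes polynomial time.

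Perform $\lceil2M\ln(100M)\rceil$ runs, and keep the outputs of largest agreement. By the union bound, the probability of missing some minimum labeling is at most $0.01$. $\square$

Comparing Corollary 2 with Theorem 1, the largest number of minimum labelings is $n^{\Theta(\alpha k)}$ for $n\ge(\alpha k)^2$. Comparing it with Corollary 1, the optimal exponent of the running time is $\Theta(\alpha k)$ for $k\ge3$, if $q$-Clique requires randomized time $N^{\Omega(q)}$.

### 4.3 The Online Variant

Suppose that the graph and the labels of $L$ are known, and the vertices of $U$ arrive in an adversarial order. Each true label is revealed after it is predicted. If the true labeling is a minimum labeling, as the offline method hopes, we get a mistake bound that does not depend on the size of the cut.

**Corollary 3.** *On an $\alpha$-cohesive instance whose true labeling is a minimum labeling, there is a deterministic algorithm that makes $O(\alpha k\log n)$ mistakes. For integer $\alpha$ and $n\ge(\alpha k)^2$, there is such an instance on which every algorithm, even a randomized one, can be forced to make $\Omega(\alpha k\log n)$ expected mistakes.*

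*Proof.* Use the Halving algorithm [14]: predict the most common label among the minimum labelings that are still consistent. Each mistake eliminates at least half of them, so Corollary 2 gives the upper bound.

For the lower bound, take the instance of Theorem 1, with its $c$ counters, and let $d=\lfloor\log_2(n/c)\rfloor$. Choose the state of each counter independently and uniformly from $\{0,\dots,2^d-1\}$. For each counter, first present the $d$ vertices that a binary search for its state would query. Each of these $cd$ labels is uniform on two values given the past. So the expected number of mistakes is at least $cd/2=\Omega(\alpha k\log n)$. $\square$

## 5 Conclusion

The min-cut method does not extend in polynomial time to three labels on general graphs, unless P = NP. We showed that it does extend, with randomization, to any fixed number of labels on unweighted graphs of bounded independence number, and more generally on $\alpha$-cohesive weighted instances for fixed $\alpha$. The product $\alpha k$ determines the exponent of the largest number of minimum labelings unconditionally. It also determines the exponent of the time needed to find one, under the stated assumption about Clique.

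We did not optimize the constant $7000$, and the guarantee is not a practical one. We leave open the best constant, and whether a deterministic algorithm can achieve the exponent $O(\alpha k)$.
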